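# Computationally sufficient time-lagged statistics for Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The couplings of an Ising model of $\ell_1$ width $\gamma$ can be learned to accuracy $\epsilon$ from moments of order $O(\gamma+\log(1/\epsilon))$. Those moments multiply spins read at the same instant. We ask what order is needed when the spins may be read at different times along the equilibrium Glauber dynamics. If the precision of the statistics may not depend on the number of spins $p$, the answer is exactly four. For every Ising model, each coupling is given in closed form by four-point functions of the two spins it joins. The resulting algorithm runs in time $p^2\,\mathrm{poly}(\gamma,\log(1/\epsilon))$. Two-point functions already reveal the graph and the signs of the couplings. However, statistics of order at most three do not determine the values of the couplings, even with unlimited computation.

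## 1 Introduction

The difficulty of learning a Gibbs distribution depends on what the learner may measure. Complete configurations lead to efficient algorithms [4, 5, 6], whereas inverting the sufficient statistics is intractable in general [2, 3]. Jayakumar, Shukla, Vuffray, Lokhov and Misra [1] found a regime between the two, in which moments of moderate order are *computationally sufficient*. Their order grows as the temperature falls and as the target accuracy tightens, and it enters the exponent of the running time.

An experimenter who cannot reach high orders often has another resource. A system in equilibrium keeps fluctuating, so correlations can be recorded as a function of a time delay. This suggests the following question.

*If the factors of a statistic may be read at different times, what order is needed to learn the model?*

We work with the Ising model on $\sigma\in\{-1,1\}^p$,
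$$\mu(\sigma)\propto\exp\Big(\sum_{u<v}\theta_{uv}\sigma_u\sigma_v+\sum_u\theta_u\sigma_u\Big),\qquad |\theta_u|+\sum_{v\ne u}|\theta_{uv}|\le\gamma\quad\text{for all }u,$$
where the width bound $\gamma\ge1$ is known. Let $h_u(\sigma)=\theta_u+\sum_{v\neq u}\theta_{uv}\sigma_v$. In the Glauber dynamics [7], each spin is resampled from its conditional law at the rings of its own rate-one Poisson clock. Thus spin $u$ flips at rate
$$c_u(\sigma)=\tfrac12\big(1-\sigma_u\tanh h_u(\sigma)\big).$$
Let $\sigma(t)$ be this process started from $\mu$. A *time-lagged statistic of order $k$* is an expectation
$$\mathbb E[\sigma_{u_1}(t_1)\cdots\sigma_{u_k}(t_k)].$$
Sites may repeat, and every factor counts toward the order. Equal times give the statistics of [1]. As in the main theorem of [1], we want to estimate all couplings from statistics known to a tolerance that does not depend on $p$.

Our starting point is an identity. Consider rapid successions of flips of two spins $u$ and $v$. Let $B$ be the intensity of the pattern "$v$, then $u$". Let $A$ be the same intensity counted with the sign $\sigma_u\sigma_v$, and let $G$ be the intensity of the pattern "$u$, then $v$, then $u$". On every graph and at every temperature,
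$$\tanh 2\theta_{uv}=\frac{A}{B-G}.\tag{1}$$
Each of the three intensities depends on the rest of the system, but that dependence cancels in the ratio. The numerator is a derivative of a two-point function. The denominator is a combination of derivatives of four-point functions.

Theorem 1 turns (1) into an algorithm. The table compares its guarantees with those of [1]. The last two rows omit factors polynomial in $\gamma$ and $\log(1/\epsilon)$. In those rows our dependence on $\epsilon$ is better and our exponent in $\gamma$ is worse.

| | Equal-time statistics [1] | Time-lagged statistics |
|---|---|---|
| Order | $O(\gamma+\log(1/\epsilon))$ | $4$ |
| Running time, given the statistics | $p^{O(\gamma+\log(1/\epsilon))}$ | $p^2\,\mathrm{poly}(\gamma,\log(1/\epsilon))$ |
| Tolerance | $e^{-4\gamma}\epsilon^2$ | $e^{-8\gamma}\epsilon$ |
| Samples per statistic | $e^{8\gamma}\epsilon^{-4}\log p$ | $e^{16\gamma}\epsilon^{-2}\log p$ |

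Theorem 2 shows that order two is enough for the signed graph. Theorem 3 shows that order three is not enough for the couplings, so the order in Theorem 1 is optimal.

### 1.1 Further Related Work

**Learning from trajectories.** Bresler, Gamarnik and Shah [8] learn bounded-degree graphs from a Glauber trajectory in which every update is reported, including updates that change nothing. They use the update pattern $u,v,u$, and the fact that a conditional odds ratio equals $e^{4\theta_{uv}}$. Both ideas enter our proof of (1). Regression methods recover the parameters from such data [9, 10].

The closest work is by Gaitonde, Moitra and Mossel [11], who observe only actual flips. They find the graph from short flip sequences of pairs of spins. They then estimate the parameters using whole neighborhoods, at a cost exponential in the degree. Formula (1) needs no neighborhoods, no degree bound and no update times. On the other hand, [8, 11] allow an arbitrary initial state, while we assume equilibrium.

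**Mean-field inversion.** Delayed pair correlations are the input to mean-field estimators for kinetic Ising models [12, 13]. Those estimators are approximations for weak couplings. Theorem 3 shows that no refinement of them can reach arbitrary accuracy on all bounded-width models at a tolerance independent of $p$.

**Techniques.** Recovering time derivatives by a polynomial fit and Markov's inequality is borrowed from quantum Hamiltonian learning [14]. Bento and Montanari [15] gave different Ising models with nearly equal low-order marginals, but their example is static and has unbounded width. Our lower bound uses the hidden-unit construction of Le Roux and Bengio [16]. It also uses the familiar device of treating the phase of a large gadget as a spin, as in [17].

**Notation:** We write $\sigma^u$ for $\sigma$ with spin $u$ flipped, and $C_{uv}(t)=\mathbb E[\sigma_u(0)\sigma_v(t)]$ for $t\ge0$. The generator is $\mathcal Lf(\sigma)=\sum_uc_u(\sigma)(f(\sigma^u)-f(\sigma))$. Detailed balance reads $\mu(\sigma)c_u(\sigma)=\mu(\sigma^u)c_u(\sigma^u)$, and it implies $C_{uv}=C_{vu}$.

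## 2 Learning from time-lagged statistics

We treat three tasks in turn:

1. Learning the couplings at order four (Theorem 1).
2. Learning the signed graph at order two (Theorem 2).
3. Ruling out order three for the couplings (Theorem 3).

### 2.1 Moment table and algorithm

We extend the observation model of [1] to lagged statistics.

**Definition 1.** Let $\mathcal K$ be a set of time-lagged statistics. A *$(\tau,\delta)$-approximate table* for $\mathcal K$ is a random list of numbers, one per statistic, such that with probability at least $1-\delta$ all entries are within $\tau$ of their true values.

Fix $u\ne v$ and a lag $t\geq 0$. For $j=1,2,3$, define the increments
$$U_j=\tfrac12\big(\sigma_u(jt)-\sigma_u((j-1)t)\big),\qquad V_j=\tfrac12\big(\sigma_v(jt)-\sigma_v((j-1)t)\big),$$
and put
$$F_1(t)=\mathbb E[V_1U_2],\qquad F_2(t)=\mathbb E[V_1^2U_2^2],\qquad F_3(t)=-\mathbb E[U_1V_2^2U_3].\tag{2}$$
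Multiplying out writes each $F_i(t)$ as a linear combination of statistics of order at most four. The absolute values of the coefficients sum to at most one. A table with tolerance $\tau$ therefore gives an estimate $\widetilde F_i(t)$ with error at most $\tau$.

For an integer $m$ and a spacing $\Delta$, let $\mathcal T=\{0,\Delta,2\Delta,\dots,2m^2\Delta\}$. Let $\mathcal K$ consist of the statistics that occur in (2) for $u<v$ and $t\in\mathcal T$. Then $|\mathcal K|=O(p^2m^2)$.

> **Algorithm 1: Couplings from four-point functions**
>
> **Input:** a table for $\mathcal K$, and parameters $\gamma,m,\Delta,\tau$.
>
> For each pair $u<v$:
>
> 1. For $i=1,2,3$, use linear programming to find a polynomial $q_i$ of degree at most $m$ with $|q_i-\widetilde F_i|\le2\tau$ on $\mathcal T$.
> 2. Let $\hat A$ and $\hat B$ be the coefficients of $t^2$ in $q_1$ and $q_2$. Let $\hat G$ be the coefficient of $t^3$ in $q_3$.
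> 3. Let $x$ be the point of $[-\tanh2\gamma,\tanh2\gamma]$ nearest to $\hat A/(\hat B-\hat G)$.
> 4. **Output** $\hat\theta_{uv}=\frac12\operatorname{artanh}x$.

**Theorem 1.** *Let $0<\epsilon\le1$. Set*
$$\Delta=\frac1{144\gamma m^2},\qquad\tau=\frac{\epsilon\,e^{-8\gamma}\Delta^3}{48},$$
*where $m\ge3$ is the least integer for which $2^{2-m}\le\tau$. Given a $(\tau,\delta)$-approximate table for $\mathcal K$, Algorithm 1 achieves*
$$\max_{u<v}|\hat\theta_{uv}-\theta_{uv}|\le\epsilon$$
*with probability at least $1-\delta$. Its running time is $p^2\,\mathrm{poly}(m)$.*

Here $m=O(\gamma+\log(1/\epsilon))$. The quantity that bounds the moment order in [1] now bounds only the degree of a fit in one variable. All times lie in $[0,1/(24\gamma)]$, and the time resolution $\Delta$ shrinks only polylogarithmically with $\epsilon$. The estimate of $\theta_{uv}$ uses no spins other than $u$ and $v$, so it remains available if all other spins are hidden.

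**Corollary 1.** *The conclusion of Theorem 1 holds if each statistic is an average over*
$$n=O\big(e^{16\gamma}\gamma^6m^{12}\epsilon^{-2}\log(pm/\delta)\big)$$
*independent equilibrium recordings. Different statistics may share recordings or use separate ones.*

*Proof.* By Hoeffding's inequality and a union bound, $n\ge2\tau^{-2}\log(2|\mathcal K|/\delta)$ recordings give a $(\tau,\delta)$-approximate table. ∎

**Proof of Theorem 1.** We first show that the leading Taylor coefficients of (2) satisfy (1). We then show that the fit recovers these coefficients with an error independent of $p$.

**Lemma 1 (Flip identity).** *For a fixed model, as $t\to0$,*
$$F_1(t)=At^2+O(t^3),\qquad F_2(t)=Bt^2+O(t^3),\qquad F_3(t)=Gt^3+O(t^4),$$
*where*
$$A=(B-G)\tanh2\theta_{uv}\qquad\text{and}\qquad\tfrac18e^{-4\gamma}\le B-G\le\tfrac14.$$

*Proof.* The product $V_1U_2$ vanishes unless $v$ flips in the first interval and $u$ flips in the second. Paths with further jumps have probability $O(t^3)$. On the remaining paths started at $\sigma$, the product equals $\sigma_u\sigma_v$. Write
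$$w=\mu(\sigma)c_v(\sigma),\qquad c=c_u(\sigma),\qquad c'=c_u(\sigma^v).$$
The first two expansions then hold with
$$A=\sum_\sigma wc'\sigma_u\sigma_v,\qquad B=\sum_\sigma wc'.$$

Likewise, the leading contribution to $F_3$ comes from paths whose only jumps are $u,v,u$, one per interval. On these paths $-U_1V_2^2U_3=1$. Hence
$$G=\sum_\sigma\mu(\sigma)\,c_u(\sigma)\,c_v(\sigma^u)\,c_u\big((\sigma^{u})^v\big)=\sum_\sigma wcc'.$$
The last step uses detailed balance at $u$ and the change of variable $\sigma\to\sigma^u$.

The map $\sigma\to\sigma^v$ preserves $w$, by detailed balance at $v$. It exchanges $c$ with $c'$ and negates $\sigma_u\sigma_v$. Averaging over this map gives
$$A=\frac12\sum_\sigma w\,\sigma_u\sigma_v\big[c'(1-c)-c(1-c')\big],\qquad B-G=\frac12\sum_\sigma w\big[c'(1-c)+c(1-c')\big].\tag{3}$$
Now $c/(1-c)=e^{-2\sigma_uh_u(\sigma)}$ and $h_u(\sigma^v)=h_u(\sigma)-2\theta_{uv}\sigma_v$. Therefore
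$$\frac{c'(1-c)}{c(1-c')}=e^{4\theta_{uv}\sigma_u\sigma_v}.$$
So each term of the first sum in (3) is $\tanh2\theta_{uv}$ times the matching term of the second. This proves the identity.

For the bounds, use $1-\tanh^2\gamma\ge e^{-2\gamma}$ to get
$$c'(1-c)+c(1-c')=\tfrac12\big(1-\tanh h_u(\sigma)\tanh h_u(\sigma^v)\big)\in\big[\tfrac12e^{-2\gamma},1\big],$$
$$\sum_\sigma w=\tfrac12\mathbb E[1-\tanh^2h_v]\in\big[\tfrac12e^{-2\gamma},\tfrac12\big].$$
Substituting these into (3) finishes the proof. ∎

The remainders in this argument depend on $p$, since the system makes on the order of $pt$ jumps in time $t$. The next lemma removes that dependence without any bound on the degree. It is proved in Appendix A.

**Lemma 2 (Analyticity in the lag).** *Each $F_i$ extends to an entire function, and $|F_i(t)|\le4$ for all complex $t$ with $|t|\le1/(36\gamma)$.*

Work on the event that the table is accurate. Let $\ell=2m^2\Delta=1/(72\gamma)$, and let $P_i$ be the degree-$m$ Taylor polynomial of $F_i$. Lemma 2 and Cauchy's estimates give
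$$|F_i-P_i|\le4\sum_{j>m}2^{-j}\le\tau\quad\text{on }[0,\ell].$$
Thus $P_i$ is feasible in step 1. Moreover, $R=q_i-P_i$ satisfies $|R|\le4\tau$ on $\mathcal T$.

Let $\|\cdot\|$ be the supremum norm on $[0,\ell]$. Markov's inequality states that every polynomial $R$ of degree at most $m$ satisfies
$$\|R'\|\le\frac{2m^2}{\ell}\|R\|=\frac{\|R\|}{\Delta}.$$
Every point of $[0,\ell]$ is within $\Delta/2$ of $\mathcal T$. Hence $\|R\|\le4\tau+\|R\|/2$, so $\|R\|\le8\tau$. Iterating Markov's inequality gives $|R^{(k)}(0)|\le8\tau\Delta^{-k}$. Taking $k=2,3$ and dividing by $k!$, we obtain
$$|\hat A-A|,\ |\hat B-B|,\ |\hat G-G|\ \le\ \eta:=\frac{2\tau}{\Delta^3}=\frac{\epsilon e^{-8\gamma}}{24}.\tag{4}$$

By Lemma 1, $\hat B-\hat G\ge e^{-4\gamma}/8-2\eta\ge e^{-4\gamma}/16$, and so
$$\Big|\frac{\hat A}{\hat B-\hat G}-\tanh2\theta_{uv}\Big|\le\frac{3\eta}{\hat B-\hat G}\le2\epsilon e^{-4\gamma}.$$
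Step 3 cannot increase this error. On $[-\tanh2\gamma,\tanh2\gamma]$, the function $\frac12\operatorname{artanh}$ has Lipschitz constant $\frac12\cosh^22\gamma\le\frac12e^{4\gamma}$. Hence $|\hat\theta_{uv}-\theta_{uv}|\le\epsilon$.

Each pair requires three linear programs of size $\mathrm{poly}(m)$, which gives the running time. ∎

### 2.2 Structure learning

The numerator of (1) involves only pair correlations. By stationarity,
$$F_1(t)=-\tfrac14\big(C_{uv}(2t)-2C_{uv}(t)+C_{uv}(0)\big),$$
so $A=-C_{uv}''(0)/4$. The denominator is always positive, so it is not needed to locate the edges.

**Theorem 2 (Signed graph from order two).** *For all $u\ne v$,*
$$-C''_{uv}(0)=\omega_{uv}\tanh2\theta_{uv}\qquad\text{with}\quad\tfrac12e^{-4\gamma}\le\omega_{uv}\le1.$$
*Suppose that every nonzero coupling has magnitude at least $\alpha\in(0,1]$. Compute $\hat A$ as in Algorithm 1, with the parameters of Theorem 1 for $\epsilon=\alpha$. This uses only statistics of order two. With probability at least $1-\delta$, the edges are exactly the pairs with $|\hat A|>\alpha e^{-8\gamma}/24$, and on each edge $\hat A$ has the sign of $\theta_{uv}$.*

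*Proof.* The first claim is Lemma 1 with $\omega_{uv}=4(B-G)$. The bound $|\hat A-A|\le\eta$ in (4) uses only $\widetilde F_1$, and the stated threshold is $\eta$. On a non-edge, $A=0$. On an edge, $\tanh2\alpha\ge\alpha/2$ gives $|A|\ge\alpha e^{-4\gamma}/16>2\eta$. ∎

The matrix $C''(0)$ thus plays the role that the inverse covariance plays for Gaussian models. Its off-diagonal zeros are exactly the missing edges, on every graph and at every temperature.

### 2.3 Order three is not sufficient

Theorem 2 determines $\tanh2\theta_{uv}$ up to a bounded factor. One might hope to identify this factor from the whole correlation matrix at many lags. The next theorem rules this out.

**Theorem 3.** *There are absolute constants $\gamma_0$ and $\kappa>0$ with the following property. For every $\tau>0$ and for arbitrarily large $p$, there are two zero-field Ising models of width at most $\gamma_0$ such that:*

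- *their couplings satisfy $\theta_{12}=1$ and $\theta'_{12}=1+\kappa$;*
- *all their time-lagged statistics of order at most three, with times in $[0,e^{\sqrt p}]$, differ by at most $\tau$.*

The exact table of the first model is a $(\tau,0)$-approximate table for both. Given this table, no estimator achieves accuracy $\kappa/3$ with probability above $1/2$ on both models.

**Proof of Theorem 3.** We build a model whose pair correlations have a symmetry that its couplings lack. Its core is a three-spin star with unequal couplings and random fields $\xi\in\mathbb R^3$:
$$E_\xi(\sigma)=\sigma_1\sigma_2+(1+\kappa)\sigma_1\sigma_3+\xi_1\sigma_1+\xi_2\sigma_2+\xi_3\sigma_3.\tag{5}$$
The *star process* draws $\xi$ once and then runs the stationary Glauber dynamics of $E_\xi$. We call $\xi$ symmetric if $-\xi$ has the same law.

**Lemma 3 (Hidden asymmetry).** *There exist $\kappa\in(0,1)$ and a symmetric, finitely supported $\xi$ whose star process satisfies $\mathbb E[f(0)g(t)]=0$ for all $t\ge0$ and all*
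$$f\in\{\xi_1,\ \sigma_1,\ \sigma_2+\sigma_3\},\qquad g\in\{\xi_2,\ \xi_3,\ \sigma_2-\sigma_3\}.$$

Fix this $\kappa$ and $\xi$, and fix $L>\max\|\xi\|_\infty$. The random fields can be supplied by additional spins, whose correlations with the star expose only $\xi$.

**Lemma 4 (Realizing random fields).** *Let $\zeta\in(0,1)$. For arbitrarily large $p$ there is a zero-field Ising model of width at most $2L+3$, with $\theta_{12}=1$ and $\theta_{13}=1+\kappa$, and a partition of $\{4,\dots,p\}$ into classes $I_0,I_1,I_2,I_3$, such that the following holds. Define from the star process*
$$Z_j(t)=\begin{cases}\sigma_j(t),&j\le3,\\ \xi_i/(2L),&j\in I_i,\ i=1,2,3,\\0,&j\in I_0.\end{cases}$$
*Then, unless $j$ and $k$ belong to the same class $I_i$,*
$$\big|C_{jk}(t)-\mathbb E[Z_j(0)Z_k(t)]\big|\le\zeta\qquad\text{for all }0\le t\le e^{\sqrt p}.$$

These lemmas are proved in Appendices B and C.

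Let $\mu$ be the model of Lemma 4 with $\zeta\le\tau/2$. Let $\Pi$ be the signed permutation that exchanges coordinates 2 and 3 and negates the coordinates in $I_2\cup I_3$. Let $\mu'$ be the image of $\mu$ under $\Pi$. It is a zero-field model of the same width, with $\theta'_{12}=1+\kappa$. Its Glauber dynamics is $\Pi\sigma(t)$, so its correlation matrix is $\Pi C(t)\Pi^{\top}$.

Write $Z=Z^++Z^-$, where $Z^\pm=(Z\pm\Pi Z)/2$. Every coordinate of $Z^+$ is a multiple of some $f$ in Lemma 3. Every coordinate of $Z^-$ is a multiple of some $g$. By that lemma and reversibility, all cross-correlations between $Z^+$ and $Z^-$ vanish. Hence $Z$ and $\Pi Z=Z^+-Z^-$ have the same correlation matrix at every lag.

By Lemma 4, the pair correlations of $\mu$ and $\mu'$ differ by at most $2\zeta$, except possibly within a class $I_i$. Within a class they agree exactly, because $\Pi$ negates both spins or neither. Finally, both processes are invariant under a global flip, so all statistics of order one and three vanish. The theorem follows with $\gamma_0=2L+3$. ∎

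## 3 Conclusion

Time lags reduce the computationally sufficient order for Ising couplings to a constant, independent of both the width and the accuracy. At a tolerance independent of $p$, that constant is four. Order two already gives the signed graph.

Our lower bound uses many weak couplings. It leaves open whether two-point functions determine the couplings of bounded-degree models at such a tolerance. It also does not address tolerances that shrink polynomially in $p$. Magnetic fields are allowed throughout, but we have not estimated them. Finally, (1) relies on the heat-bath form of the rates, and the optimal order for other dynamics, such as Metropolis, may be different.

## References

[1] A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov, S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

[2] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Stat.*, 2015.

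[3] G. Bresler, D. Gamarnik, D. Shah. Hardness of parameter estimation in graphical models. *NeurIPS*, 2014.

[4] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[5] M. Vuffray, S. Misra, A. Y. Lokhov, M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

[6] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[7] R. J. Glauber. Time-dependent statistics of the Ising model. *J. Math. Phys.*, 1963.

[8] G. Bresler, D. Gamarnik, D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory*, 2018.

[9] A. Dutt, A. Y. Lokhov, M. Vuffray, S. Misra. Exponential reduction in sample complexity with learning of Ising model dynamics. *ICML*, 2021.

[10] J. Gaitonde, E. Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. *STOC*, 2024.

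[11] J. Gaitonde, A. Moitra, E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173, 2025.

[12] Y. Roudi, J. Hertz. Mean field theory for nonequilibrium network reconstruction. *Phys. Rev. Lett.*, 2011.

[13] H.-L. Zeng, E. Aurell, M. Alava, H. Mahmoudi. Network inference using asynchronously updated kinetic Ising model. *Phys. Rev. E*, 2011.

[14] D. Stilck França, L. A. Markovich, V. V. Dobrovitski, A. H. Werner, J. Borregaard. Efficient and robust estimation of many-qubit Hamiltonians. *Nat. Commun.*, 2024.

[15] J. Bento, A. Montanari. On the trade-off between complexity and correlation decay in structural learning algorithms. arXiv:1110.1769, 2011.

[16] N. Le Roux, Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Comput.*, 2008.

[17] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

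[18] R. S. Ellis. *Entropy, Large Deviations, and Statistical Mechanics*. Springer, 1985, Section IV.4.

## A Proof of Lemma 2

For a complex-valued function $f$ on the cube, let
$$\partial_uf=\tfrac12\big(f|_{\sigma_u=1}-f|_{\sigma_u=-1}\big),\qquad\partial_S=\prod_{u\in S}\partial_u.$$
For $z\ge0$, define
$$\|f\|_z=\sum_{S\subseteq[p]}z^{|S|}\sup|\partial_Sf|.$$
In particular, $\|f\|_0=\sup|f|$. We follow the classical Cauchy–Kovalevskaya argument in this scale of norms.

We have $\partial_u(fg)=(\partial_uf)\bar g+\bar f(\partial_ug)$, where the bar denotes the uniform average over $\sigma_u$. Iterating this rule gives $\|fg\|_z\le\|f\|_z\|g\|_z$. Since $\partial_u^2=0$, we also have
$$\sum_u\|\partial_uf\|_z=\frac{d}{dz}\|f\|_z.$$

The function $\tanh$ is bounded by one on the strip $|\operatorname{Im}y|\le\pi/4$. By Cauchy's estimates, $|\tanh^{(k)}|\le k!\,(4/\pi)^k$ on the real line. For $|S|=k$ with $u\notin S$, the difference $\partial_S\tanh h_u$ equals $\prod_{v\in S}\theta_{uv}$ times an average of values of $\tanh^{(k)}$. It vanishes if $u\in S$. The sum of $\prod_{v\in S}|\theta_{uv}|$ over these sets of size $k$ is at most $\gamma^k/k!$. Hence, for $z\le z_0:=1/(3\gamma)$,
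$$\|\tanh h_u\|_z\le\sum_{k\ge0}(4\gamma z/\pi)^k\le2,\qquad\|\sigma_u\|_z=1+z\le\tfrac43.$$

The generator can be written as $\mathcal Lf=\sum_u(\tanh h_u-\sigma_u)\,\partial_uf$. Therefore $\|\mathcal Lf\|_z\le4\frac{d}{dz}\|f\|_z$ for $z\le z_0$. The map $z\mapsto\|f\|_z$ is convex, so for complex $s$,
$$\|(I+s\mathcal L)f\|_z\le\|f\|_z+4|s|\frac{d}{dz}\|f\|_z\le\|f\|_{z+4|s|}.$$
Apply this $n$ times with $s=t/n$ and let $n\to\infty$. This gives
$$\|e^{t\mathcal L}f\|_z\le\|f\|_{z+4|t|}\qquad\text{whenever }z+4|t|\le z_0.\tag{6}$$

Every statistic that occurs in (2) has the form
$$\mathbb E_\mu\Big[f_0\,e^{t\mathcal L}\big(f_1\,e^{t\mathcal L}(f_2\,e^{t\mathcal L}f_3)\big)\Big],$$
where $f_0,\dots,f_3$ are monomials whose degrees sum to at most four. This is an entire function of $t$. If $12|t|\le z_0$, three applications of (6) bound its modulus by
$$\prod_j\|f_j\|_{z_0}\le(4/3)^4<4.$$
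The absolute values of the coefficients in each $F_i$ sum to at most one, which proves the lemma. ∎

## B Proof of Lemma 3

Multiplying $\xi$ by an independent uniform sign makes it symmetric and preserves all the correlations in the lemma. We may therefore ignore the symmetry requirement.

**Equalizing the two leaves.** For $x=\pm1$, we have $\tanh(a+Jx)=\rho_J(a)+\beta_J(a)x$, where
$$\rho_J(a)=\frac{\sinh2a}{\cosh2a+\cosh2J},\qquad\beta_J(a)=\frac{\sinh2J}{\cosh2a+\cosh2J}.$$
Write $\rho=\rho_1$, $\beta=\beta_1$ and $K=\cosh2$. For fixed $a>0$ and small $\kappa$, define $b=b(a)>0$ by $\beta_{1+\kappa}(b)=\beta(a)$. Implicit differentiation gives
$$b=a+\kappa\psi(a)+O(\kappa^2),\qquad\psi(a)=\frac{1+K\cosh2a}{\sinh2\,\sinh2a}.$$

We take $\xi_2=a$ and $\xi_3=-b$, with $a$ random. Put $d_\pm(a)=\rho(a)\pm\rho_{1+\kappa}(b)$. Both leaves now respond to $\sigma_1$ with the same slope $\beta(a)$. Consequently
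$$\mathbb E[\sigma_2-\sigma_3\mid\sigma_1,\xi]=d_+,\qquad\mathbb E[\sigma_2+\sigma_3\mid\sigma_1,\xi]=d_-+2\beta\sigma_1,\tag{7}$$
and the generator of the star satisfies
$$\mathcal L(\sigma_2-\sigma_3)=d_+-(\sigma_2-\sigma_3).\tag{8}$$

**Choosing the law of $a$.** We claim that the six functions
$$a,\quad\beta a,\quad\psi,\quad\beta\psi,\quad\rho,\quad\beta\rho$$
are linearly independent on $(0,\infty)$. The functions $\beta,\psi,\rho$ are rational in $e^{2a}$, while $a$ is not. Since $\beta$ is nonconstant, the first two coefficients of any linear relation must vanish.

Multiply the other four functions by $\sinh2a$ and put $x=\cosh2a$. Up to nonzero constants they become
$$1+Kx,\qquad\frac{1+Kx}{x+K},\qquad\frac{x^2-1}{x+K},\qquad\frac{x^2-1}{(x+K)^2}.$$
A relation among these is an identity of rational functions. The double pole at $x=-K$ eliminates the fourth. Evaluation at $x=-1/K$ then eliminates the third. The first two are not proportional. This proves the claim.

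Hence there are points $a_1,\dots,a_6>0$ at which the six functions have an invertible evaluation matrix. Let $a$ be uniform on these points. Consider the six equations in unknowns $y_1,\dots,y_6$ given by
$$\sum_i\phi(a_i)\,y_i=0,\qquad\sum_i\phi(a_i)\big(d_-(a_i)+2\beta(a_i)y_i\big)=0,\qquad\phi\in\Big\{a,\ \frac{b-a}{\kappa},\ \frac{d_+}{2}\Big\}.\tag{9}$$
As $\kappa\to0$, the three functions $\phi$ tend to $a,\psi,\rho$, and $d_-\to0$. So for small $\kappa>0$ the system has a unique solution, and this solution tends to zero with $\kappa$.

**Choosing the law of $\xi_1$.** We arrange that
$$\mathbb E[\xi_1\mid a=a_i]=0,\qquad\mathbb E[\sigma_1\mid a=a_i]=y_i.\tag{10}$$
At $\kappa=0$, summing out the leaves gives the factor $4\cosh(a+\sigma_1)\cosh(-a+\sigma_1)$. This does not depend on $\sigma_1$, so in that case $\mathbb E[\sigma_1\mid\xi]=\tanh\xi_1$.

Let $\nu_+$ put mass $2/3$ at $1$ and mass $1/3$ at $-2$, and let $\nu_-$ be its reflection. Both have mean zero. The means of $\tanh\xi_1$ under them are $\pm\frac13(2\tanh1-\tanh2)\ne0$. By continuity, for small $\kappa$ each $y_i$ lies between the two values of $\mathbb E[\sigma_1\mid a=a_i]$ produced by $\nu_+$ and $\nu_-$. A mixture of the two laws therefore satisfies (10). Fix such a $\kappa$.

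**Checking the correlations.** By (7), (9) and (10), each $f\in\{\xi_1,\sigma_1,\sigma_2+\sigma_3\}$ satisfies
$$\mathbb E[fa]=\mathbb E[fb]=\mathbb E[fd_+]=0.$$
This settles the cases $g=\xi_2$ and $g=\xi_3$. For $g=\sigma_2-\sigma_3$, equation (8) gives
$$\mathbb E[f(0)g(t)]=(1-e^{-t})\,\mathbb E[fd_+]+e^{-t}\,\mathbb E[fg]=e^{-t}\,\mathbb E[fg].$$
If $f$ is $\xi_1$ or $\sigma_1$, then $\mathbb E[fg]=\mathbb E[fd_+]=0$ by (7). If $f=\sigma_2+\sigma_3$, then $fg=\sigma_2^2-\sigma_3^2=0$. ∎

## C Proof of Lemma 4

We encode $\xi$ in binary labels and then represent each label by the phase of a large block of spins.

**Step 1: visible labels.** Given $\xi$, draw independent signs $X_{il}$ with mean $\xi_i/L$, for $i=1,2,3$ and $l=1,\dots,n$. Their unconditional law $q$ is strictly positive and even. Put
$$\bar\xi_i(X)=\frac Ln\sum_lX_{il},$$
and run the stationary star with fields $\bar\xi(X)$ in place of $\xi$.

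For fields in $[-L,L]^3$, the star converges to equilibrium at a uniform exponential rate. Its means and two-time correlations are therefore continuous in the fields, uniformly in the lag. Also $\bar\xi(X)\to\xi$ in probability as $n\to\infty$. If the fields were exactly $\xi$, the labels and the star would be conditionally independent given $\xi$.

We can thus fix $n$ so that the following holds at all lags. Every correlation between two star spins, between a star spin and $X_{il}/2$, or between $X_{il}/2$ and $X_{i'l'}/2$ with $i\neq i'$, is within $\zeta/4$ of the corresponding correlation of $Z$.

**Step 2: hidden labels.** Let $\mathcal Z(\xi)$ be the partition function of (5). Let $W(X)$ be a constant multiple of $q(X)/\mathcal Z(\bar\xi(X))$, scaled so that $W>1$. This function is even.

Single out one visible label $X_*$. For each $x\in\{-1,1\}^{3n}$ with $x_*=1$, introduce a hidden label $Y_x\in\{-1,1\}$. Define
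$$Q(X,Y)=\sum_{x:\,x_*=1}\frac{Y_x+X_*}{2}\Big(X_*\log(W(x)-1)+\Lambda\,(x\cdot X-3nX_*)\Big).$$
When $X_*=1$,
$$\sum_Ye^{Q(X,Y)}=\prod_{x:\,x_*=1}\Big(1+(W(x)-1)e^{\Lambda(x\cdot X-3n)}\Big)\longrightarrow W(X)\quad\text{as }\Lambda\to\infty.$$
By evenness, the limit is also $W(X)$ when $X_*=-1$.

Write $S=(X,Y)$ and $\pi(S)\propto e^{Q(S)}\mathcal Z(\bar\xi(X))$. Fix $\Lambda$ so that the law of $X$ under $\pi$ is within $\zeta/8$ of $q$ in total variation. Replacing $q$ by this law changes the correlations of Step 1 by at most $\zeta/4$. After dropping the constant terms in $X_*^2$, we may regard $Q$ as a multilinear quadratic form with no linear part.

**Step 3: blocks.** Replace each label $S_e$ by a block of $N$ spins, with $N$ odd. Let $M_e$ be the average spin in the block. Set $r_e=1/2$ for visible labels and $r_e=\zeta/4$ for hidden labels, and put
$$\lambda_e=\frac{\operatorname{artanh}r_e}{r_e}\in(1,\log3].$$
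Writing $M/r$ for the vector $(M_e/r_e)_e$, let $\mu$ be the zero-field model with energy
$$\sum_e\frac{N\lambda_e}{2}M_e^2+Q(M/r)+E_{\bar\xi(M/r)}(\sigma_1,\sigma_2,\sigma_3).\tag{11}$$
A star spin has width at most $2+\kappa+2L$. A block spin has width at most $\lambda_e+O(1/N)$, which is below 2 for large $N$. For $i=1,2,3$, let $I_i$ be the union of the blocks of the labels $X_{il}$. Let $I_0$ be the union of the hidden blocks. From now on only $N$ grows, so $p=\Theta(N)$.

We use the following standard fact about the Curie–Weiss model [18]. If $\lambda>1$ and $r=\tanh(\lambda r)>0$, then for each $\varepsilon>0$ the measure proportional to $e^{N\lambda M^2/2}$ gives the event $\big||M|-r\big|>\varepsilon$ a probability that is exponentially small in $N$.

Call a configuration *good* if $\big||M_e|-r_e\big|\le\varepsilon$ for all $e$. The last two terms of (11) are bounded independently of $N$. Hence, for large $N$,
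$$\mu(\text{not good})\le e^{-c(\varepsilon)N},\qquad c(\varepsilon)>0.\tag{12}$$
Put $S_e=\operatorname{sign}M_e$. Under the first term of (11) alone, these signs are independent and uniform. By (12) and continuity of the other two terms, the law of $(S,\sigma_1,\sigma_2,\sigma_3)$ under $\mu$ converges to the law proportional to $e^{Q(S)+E_{\bar\xi(X)}(\sigma)}$.

Given the star and all the $M_e$, each block is arranged uniformly at random. Any two distinct block spins are therefore asymptotically independent given $S$ and the star. A spin in block $e$ has limiting conditional mean $r_eS_e$.

**Step 4: dynamics.** Define a *frozen process* as follows. Draw $S\sim\pi$ and keep it fixed. Run the stationary star with fields $\bar\xi(X)$. Independently, draw each spin of block $e$ with mean $r_eS_e$, and resample it from that law at rate one.

For the pairs $j,k$ covered by the lemma, the correlations of the frozen process are within $\zeta/2$ of $\mathbb E[Z_j(0)Z_k(t)]$. If neither index is in $I_0$, this follows from Steps 1 and 2. If one index is in $I_0$, the correlation is at most $\zeta/4$ in absolute value.

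It remains to compare the true process with the frozen one. Let $\mathcal L_0$ be the frozen generator, and let $f_s=e^{s\mathcal L_0}\sigma_k$. This is a function of $(S,\sigma_1,\sigma_2,\sigma_3,\sigma_k)$, bounded by one. For fixed $S$, its oscillation is $O(e^{-c_0s})$, where $c_0>0$ does not depend on $N$.

Regard $f_s$ and $\mathcal L_0f_s$ as functions of the full configuration by substituting $S_e=\operatorname{sign}M_e$. Duhamel's formula and the contractivity of $e^{t\mathcal L}$ on $L^1(\mu)$ give
$$\|e^{t\mathcal L}\sigma_k-f_t\|_{L^1(\mu)}\le\int_0^t\|\mathcal Lf_s-\mathcal L_0f_s\|_{L^1(\mu)}\,ds.$$

Take $\varepsilon<\zeta/8$ and $N$ large. At a good configuration, no single flip changes $S$. The flip rates of the spins $1,2,3,k$ differ there from their frozen values by $O(\varepsilon+1/N)$. For a block spin, this uses $\tanh(\lambda_er_e)=r_e$. So at good configurations
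$$|\mathcal Lf_s-\mathcal L_0f_s|=O\big((\varepsilon+1/N)e^{-c_0s}\big).$$
At all other configurations this quantity is at most $4p$. By (12),
$$\|e^{t\mathcal L}\sigma_k-f_t\|_{L^1(\mu)}\le O(\varepsilon+1/N)+4pt\,e^{-c(\varepsilon)N}.$$
Choose $\varepsilon$ small and then $N$ large. The right side is then at most $\zeta/4$ for all $t\le e^{\sqrt p}$.

Thus $C_{jk}(t)=\mathbb E_\mu[\sigma_je^{t\mathcal L}\sigma_k]$ is within $\zeta/4$ of $\mathbb E_\mu[\sigma_jf_t]$. By the convergence in Step 3, for large $N$ this last expectation is within $\zeta/4$ of the frozen correlation. The convergence is uniform in $t$ because $|f_t|\le1$. It is uniform in $j,k$ because, up to permutations within blocks, the number of pairs does not grow with $N$. The errors sum to at most $\zeta$. ∎
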